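\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\mathrm i}

\title{\textbf{\Large The Minimax Detection Boundary for Covariance Changes in High-Dimensional Sensor-Type Data with Long Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
At each of $K$ locations, $d$ sensors emit unknown causal filters of one sequence of independent sub-Gaussian innovations. The squared coefficients are $O(l^{-3/2-\vartheta})$ with $0<\vartheta<1/2$. Known tests for this model detect a covariance change along given projections. We determine what can be detected when no projection is given. For a change of the coefficients away from the ends of a sample of size $N$, the minimax detection boundary in the maximum norm is
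\[
N^{-1/2}\Big\{1+(\log d)^{1/4-\vartheta/2}\min\big(1,N^{-1}\log d\big)^{\vartheta}\Big\},
\]
capped at a constant, up to powers of $\log N$ in the second term. Thus the rate $N^{-1/2}$ of an oracle who knows the projection is attainable, without any logarithmic loss, until $\log d$ reaches $N^{4\vartheta/(1+2\vartheta)+o(1)}$. The CUSUM statistic maximized over projections misses this rate as soon as $d\to\infty$. The test attaining the boundary uses trimmed and partially flattened periodograms.}

\section{INTRODUCTION}

This paper asks how large a change in the covariance matrix of high-dimensional sensor data must be in order to be detectable, when nothing is known about which sensors it affects. We work in the $K$-sample model of Mause and Steland (2020), which builds on Steland and von Sachs (2017). At each location, $d$ sensors record one random input through their own causal linear filters. The squared coefficients are of order at most $l^{-3/2-\vartheta}$, where $0<\vartheta<1/2$, so long memory is allowed.

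Inference in this model has been based on bilinear forms $\bm v'\hat\Sig\bm w$ of the sample covariance matrix, with $\ell_1$-bounded $\bm v$ and $\bm w$. Their cumulated sums (CUSUMs) have Brownian approximations for every dimension; see also Steland (2020) and, for nonlinear series, Mies and Steland (2022). The resulting tests see only the change of $\bm v'\Sig\bm w$. Mause and Steland (2020, Section 4) therefore assume that the chosen vectors are among those which reveal the change. It is natural to ask what it costs to drop this assumption, and whether the dimension can then still be arbitrary.

The largest change visible to vectors in the $\ell_1$ unit ball is the maximum norm of the difference of the covariance matrices. For two samples of independent vectors, the optimal separation in this norm is $\sqrt{\log d/N}$, attained by a maximum-type test (Cai, Liu and Xia, 2013). Wang, Yu and Rinaldo (2021) and Moen (2024) give minimax results for covariance change-points in the operator norm, again for independent vectors. Under the present decay rate, and with vector innovations, Zhai, Kolar and Wu (2026) prove Gaussian and bootstrap approximations for the maximum norm of $\hat\Sig-\Sig$ when $\log d=o(N^{\vartheta/(6+5\vartheta)})$. These calibrate maximum-type statistics, but do not say whether such statistics are optimal.

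We find the minimax boundary for all dimensions, up to powers of $\log N$ in its dimension-dependent term. We assume sub-Gaussian innovations and a change of the coefficients away from the ends of the sample. For $\log d=N^a$ there are three regimes.
\begin{itemize}
\item If $a<4\vartheta/(1+2\vartheta)$, the boundary is exactly of order $N^{-1/2}$. Not knowing the projection costs only a constant factor.
\item If $4\vartheta/(1+2\vartheta)<a<2/(1-2\vartheta)$, the boundary tends to zero at an explicit slower rate, whose form changes at $a=1$.
\item If $a>2/(1-2\vartheta)$, even changes of a fixed positive size cannot be detected uniformly.
\end{itemize}

Maximizing the CUSUM statistic over all projections does not attain the first regime: it loses at least a factor $(\log d)^{1/4-\vartheta/2}$. The reason is that, among many filters, some have spectra whose small ripples happen to align with the noise in the periodogram of the innovations. Our test divides these ripples out. The flattened spectra form a class so small that maximizing over it costs only a constant. The signal lost by flattening is recovered by a multiscale chi-square statistic, whose cost is summable over the scales because $\vartheta>0$.

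Some ingredients have known origins. Factorizing a periodogram into a filter part and an innovation part is classical (Brockwell and Davis, 1991, Section 10.3), and Coates and Diggle (1986) compare spectra by periodogram ratios. Thresholding ratios of dyadic averages follows the Haar--Fisz idea; see Fryzlewicz, Nason and von Sachs (2008). That chi-square statistics detect signals too weak to be estimated is central to Ingster and Suslina (2003). Our four-block contrast is a Huber-type analogue of the statistic of Diakonikolas et al.\ (2021).

Section 2 gives the model. Section 3 states the detection boundary and the deficiency of the maximized CUSUM statistic. Section 4 constructs the test and treats $K$ samples. All proofs are in Section 5.

\section{MODEL AND MAIN ASSUMPTIONS}

We first describe one location. Fix $\vartheta\in(0,1/2)$, $\gamma\in(0,1/2)$ and $\kappa\ge2$. We observe $\bm Y_1,\dots,\bm Y_N\in\mathbb R^d$ with coordinates
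\begin{equation}\label{model}
Y_i^{(\nu)}=\sum_{l\ge0}c^{(\nu)}_{0,l}\,\epsilon_{i-l}\quad(i\le\tau),\qquad
Y_i^{(\nu)}=\sum_{l\ge0}c^{(\nu)}_{1,l}\,\epsilon_{i-l}\quad(i>\tau),
\end{equation}
where $\gamma N\le\tau\le(1-\gamma)N$. The innovations are independent, not necessarily identically distributed, and satisfy
\begin{equation}\label{innov}
E\epsilon_i=0,\qquad E\epsilon_i^2=1,\qquad E\exp(\epsilon_i^2/\kappa^2)\le2 .
\end{equation}
The real coefficients satisfy
\begin{equation}\label{decay}
\max\big\{|c^{(\nu)}_{0,l}|^2,|c^{(\nu)}_{1,l}|^2\big\}\le(l+1)^{-3/2-\vartheta},\qquad l\ge0,\ 1\le\nu\le d .
\end{equation}
The coefficients, $\tau$ and the laws of the innovations are unknown and may depend on $N$. Condition \eqref{decay} is the decay condition of Mause and Steland (2020), with its constant scaled to one. Condition \eqref{innov} is stronger than theirs, which asks for $4+\delta$ moments and allows unequal variances.

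Let $\Sig_0$ and $\Sig_1$ be the covariance matrices before and after $\tau$. The size of the change is
\[
\|\Sig_1-\Sig_0\|_{\max}=\sup_{\|\bm v\|_{\ell_1},\|\bm w\|_{\ell_1}\le1}|\bm v'(\Sig_1-\Sig_0)\bm w| .
\]
Among the models \eqref{model}--\eqref{decay} we test
\[
H_0:\ c^{(\nu)}_{0,l}=c^{(\nu)}_{1,l}\text{ for all }\nu,l\qquad\text{against}\qquad H_1(\delta):\ \|\Sig_1-\Sig_0\|_{\max}\ge\delta .
\]
For $\alpha\in(0,1/2)$, the \emph{detection boundary} $\delta^*(N,d)$ is the infimum of those $\delta$ for which some test has both error probabilities at most $\alpha$, uniformly over $H_0$ and $H_1(\delta)$. It is bounded, since $H_1(\delta)$ is empty for large $\delta$.

\section{ASYMPTOTICS}

\subsection{The Detection Boundary}

Put
\begin{equation}\label{rate}
D=\log(ed),\qquad r=N^{-1/2}D^{1/4-\vartheta/2}\min(1,D/N)^{\vartheta}.
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{model}--\eqref{decay}. There are $A=A(\vartheta)$ and positive constants $c,C,N_0$, depending only on $\vartheta,\gamma,\kappa,\alpha$, such that for all $N\ge N_0$ and all $d\ge1$
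\[
c\min\big\{1,\ N^{-1/2}+r(\log N)^{-6}\big\}\le\delta^*(N,d)\le C\min\big\{1,\ N^{-1/2}+r(\log N)^{A}\big\}.
\]
The lower bound already holds for Gaussian innovations and known $\tau=\lfloor N/2\rfloor$.
\end{theorem}

Solving $r=N^{-1/2}$ and $r=1$ for $D$ gives the two critical exponents.

\begin{corollary}\label{phases}
Let $a_1=4\vartheta/(1+2\vartheta)$ and $a_2=2/(1-2\vartheta)$, and let $N\to\infty$ in Theorem \ref{main}.
\begin{itemize}
\item[(i)] If $\log d\le N^a$ with $a<a_1$, then $\delta^*\asymp N^{-1/2}$. If $\log d\ge N^a$ with $a>a_1$, then $\sqrt N\delta^*\to\infty$.
\item[(ii)] If $\log d\le N^a$ with $a<a_2$, then $\delta^*\to0$. If $\log d\ge N^a$ with $a>a_2$, then $\delta^*\asymp1$.
\end{itemize}
\end{corollary}

\subsection{The Maximized CUSUM Statistic}

With $\hat\Sig_k=\sum_{i\le k}\bm Y_i\bm Y_i'$, the direct way to avoid choosing a projection is to use
\[
M_N=\sup_{\|\bm v\|_{\ell_1},\|\bm w\|_{\ell_1}\le1}\ \max_{k\le N}\ N^{-1/2}\big|\bm v'\big(\hat\Sig_k-\tfrac kN\hat\Sig_N\big)\bm w\big| .
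\]

\begin{theorem}\label{cusum}
Let $d\to\infty$ with $D\le N$, and let $\delta_N=o(N^{-1/2}D^{1/4-\vartheta/2})$. There are Gaussian models in $H_0$ and in $H_1(\delta_N)$, with the same pre-change coefficients, such that the total variation distance between the two laws of $M_N$ tends to zero.
\end{theorem}

So $M_N$ is suboptimal even if its exact null distribution is available.

\begin{remark}
These effects are due to long memory. If \eqref{decay} held with $\vartheta>1/2$, the bound on the coefficients would be summable. Doob's inequality, applied to each pair of lags, would then give $EM_N=O(1)$ under $H_0$ for every $d$.
\end{remark}

\section{CHANGE-POINT TESTS}

We define a statistic $W(Z)$ for a univariate series $Z_i=\bm v'\bm Y_i$ and then maximize it over a family of such series.

Let $m$ be the largest power of two with $6m\le\gamma N$. Blocks $0,1,2$ are the first three stretches of $2m$ observations, and blocks $3,4$ are the last two. If block $b$ starts at time $i_b+1$, its Fourier transform is
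\begin{equation}\label{dft}
x^b_t=(2m)^{-1/2}\sum_{i=1}^{2m}Z_{i_b+i}\exp(-\im i\lambda_t),\qquad\lambda_t=\pi(t-\tfrac12)/m,\quad t=1,\dots,m .
\end{equation}
On $\{1,\dots,m\}$, the symbols $\int$, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_4$ and $|J|$ refer to the uniform probability measure. We write $\phi(J)=\int_J\phi$.

Let $q$ be the smallest power of two with $q\ge(\log N)^6$, and let $k_*=1+\log_2(m/q)$. For $1\le k\le k_*$, let $\J_k$ be the partition of $\{1,\dots,m\}$ into $2^{k-1}$ intervals of equal length, called bands. Let $\Pi_k$ be the operator which averages over these bands, and let $\Pi=\Pi_{k_*}$.

\medskip\noindent\emph{Step 1: Trimming.} Let $p=\lceil D^{1/2}\rceil$ if $D\le N$, and $p=\min\{m,\lceil D^{1/2-\vartheta}\rceil\}$ otherwise. Obtain $I^b$ from the periodogram $|x^b|^2$ by setting its $p$ largest entries to zero, with ties broken by index. Put $X^b=\Pi I^b$.

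\medskip\noindent\emph{Step 2: Flattening.} Let $g_k=\Pi_kX^0$. For $k\ge2$, call a band of $\J_k$ a \emph{ripple} if $g_{k-1}>0$ and $|g_k-g_{k-1}|\le k^{-2}g_{k-1}$ on it. Put $w_1=1$ and
\[
w_k=w_{k-1}\,g_k/g_{k-1}\ \text{ on ripples},\qquad w_k=w_{k-1}\ \text{ elsewhere}.
\]
Then $1/2\le w_k\le2$. Let $w=w_{k_*}$, and let $a_k=g_k/w_k$ be the flattened spectrum at level $k$.

\medskip\noindent\emph{Step 3: Comparison.} For $J\in\J_k$ put
\[
U^b_J=\int_JX^b/w,\qquad\theta_k=k^2(m|J|)^{-1/2},\qquad\sigma_J=\theta_k\,a_k(J).
\]
For $\sigma\ge0$, let $H_\sigma(u)=u^2/(2\sigma)$ if $|u|<\sigma$, and $H_\sigma(u)=|u|-\sigma/2$ otherwise. Define
\[
W_k=\sum_{J\in\J_k}\Big\{H_{\sigma_J}(U^3_J-U^1_J+U^4_J-U^2_J)-H_{\sigma_J}(U^3_J-U^1_J-U^4_J+U^2_J)\Big\},\qquad W(Z)=\sum_{k=1}^{k_*}\frac{W_k}{k^2}.
\]
Computing $W(Z)$ takes $O(N\log N)$ operations.

\begin{theorem}\label{test}
Assume \eqref{model}--\eqref{decay} and $r\le1$. Let $\mathcal Z$ be a nonrandom family of at most $2d^2$ series $Z=\bm v'\bm Y$ with $\|\bm v\|_{\ell_1}\le1$. There are $A=A(\vartheta)$ and $c_*=c_*(\vartheta,\gamma,\kappa)>0$, and constants $C_\alpha,N_0$ depending also on $\alpha$, such that the following holds for $N\ge N_0$ with
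\[
\rho=N^{-1/2}+r(\log N)^A .
\]
\begin{itemize}
\item[(i)] With probability at least $1-\alpha$, we have $|W(Z)|\le C_\alpha\rho$ simultaneously for all $Z\in\mathcal Z$ whose coefficients do not change.
\item[(ii)] For each $Z=\bm v'\bm Y\in\mathcal Z$, with probability at least $1-\alpha$,
\[
W(Z)\ge c_*|\bm v'(\Sig_1-\Sig_0)\bm v|-C_\alpha\rho .
\]
\end{itemize}
\end{theorem}

The omnibus statistic is
\[
\hat W=\max_{\nu,\nu',\pm}W\big((Y^{(\nu)}\pm Y^{(\nu')})/2\big).
\]
Now consider a fixed number $K$ of samples. Each follows \eqref{model}--\eqref{decay} with its own size $N_j$, exponent $\vartheta_j$, coefficients and change-point. Let $r_j$, $\rho_j$, $\hat W_j$ and the size $\delta_j$ of the change refer to sample $j$.

\begin{corollary}\label{ksample}
Let all $N_j$ be sufficiently large and all $r_j\le1$. The samples may be arbitrarily dependent. There are constants $C,C'$, not depending on $d$ or the $N_j$, such that the test rejecting for $\max_j\hat W_j/\rho_j>C$ has level $\alpha$, and has power at least $1-\alpha$ whenever $\delta_j\ge C'\rho_j$ for some $j$. The lower bound of Theorem \ref{main} applies to each $\delta_j$.
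\end{corollary}

\begin{remark}
(i) In the first regime, where $\log d\le N^a$ with $a<a_1$, the statistic $\hat W$ involves neither $\vartheta$ nor $\kappa$. Take any $t_N\to\infty$ and reject if $\sqrt N\hat W>t_N$. By Theorem \ref{test}, both error probabilities tend to zero uniformly when $\sqrt N\delta/t_N\to\infty$.

(ii) The tuning constants are chosen for the proofs. The results concern rates, and do not provide exact critical values.
\end{remark}

\section{PROOFS}

Put $s=1/4+\vartheta/2\in(1/4,1/2)$ and $\beta=s+1/2$. Throughout, $N$ is large, and $c,C$ are positive constants depending only on $\vartheta,\gamma,\kappa$. We write $x\preceq y$ if $x\le(\log N)^{A'}y$ for some $A'=A'(\vartheta)$, and $\bar r$ denotes any quantity with $0\le\bar r\preceq r$. The exponent $A$ is chosen larger than the finitely many $A'$ which occur.

Each filter $(c_l)$ of a series in $\mathcal Z$ satisfies $|c_l|\le(l+1)^{-\beta}$. Hence
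\begin{equation}\label{tail}
\sum_{l\ge L}c_l^2\le CL^{-2s},\qquad\sum_lc_l^2\min(1,lu)\le Cu^{2s}\quad(u>0).
\end{equation}
Until Theorem \ref{test} is proved we assume $r\le1$, so that $D\le N^{1/(1-2s)}$. We have
\begin{equation}\label{rform}
r\asymp m^{-2s}D^{1/2-s}\min(D,m)^{2s-1/2},\qquad(p/m)^{2s}+m^{-2s}(D/p)^{1-2s}\le Cr .
\end{equation}
For $D\le N$ the inequality follows from $1/2-s\le s$. For $D>N$ both terms are of order $r^{4s}\le r$.

\subsection{Quadratic Forms}

Fix a block. Let $\bm\epsilon\in\mathbb R^{2m}$ be its innovations, $e$ their transform \eqref{dft}, and $S=\Pi|e|^2$. The map $\bm\epsilon\mapsto\sqrt2(\re e,\operatorname{Im}e)$ is orthogonal. Let $\F$ be generated by the innovations preceding the block, and call $\F$-measurable quantities \emph{predictable}. By causality, everything computed from earlier blocks is predictable.

Call $\zeta\in\mathbb C^m$ \emph{affine} if it is an affine function of $\bm\epsilon$ with predictable coefficients. For such $\zeta$ define, pointwise in $t$,
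\[
[\zeta]=|\zeta|^2+\Var(\zeta\mid\F),\qquad\langle\zeta\rangle=\re(\bar e\zeta)-E\big(\re(\bar e\zeta)\mid\F\big).
\]
We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013): for a fixed matrix $B$,
\[
|\bm\epsilon'B\bm\epsilon-\tr B|\le C(\sqrt x\,\|B\|_F+x\|B\|_{op})\quad\text{with probability at least }1-2\exp(-x).
\]

\begin{lemma}\label{quad}
Let $x\ge1$, let $\phi$ be real and predictable, and let $\zeta$ be affine. Each of the bounds
\begin{align}
\Big|\int\phi\,(|e|^2-1)\Big|&\le Cx\|\phi\|_2/\sqrt m,\label{hw1}\\
\Big|\int\langle\zeta\rangle\Big|&\le C\Big(\frac xm\int[\zeta]\Big)^{1/2}\label{hw2}
\end{align}
holds with conditional probability at least $1-4\exp(-x)$.
\end{lemma}

\begin{proof}
The first bound is the Hanson--Wright inequality with $\|B\|_{op}\le\|B\|_F$.

For the second, write $\sum_t\re(\bar e_t\zeta_t)=\bm\epsilon'(B\bm\epsilon+\bm b)$, where $|B\bm\epsilon+\bm b|^2+\|B\|_F^2=\frac m2\int[\zeta]$. Let $P$ project onto the span of $\bm b$ and the first $\lceil x\rceil$ left singular vectors of $B$ (all of them if there are fewer). Then
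\[
\bm\epsilon'(B\bm\epsilon+\bm b)-\tr B=(P\bm\epsilon)'(B\bm\epsilon+\bm b)-\tr PB+\big\{\bm\epsilon'(I-P)B\bm\epsilon-\tr(I-P)B\big\}.
\]
Here $|\tr PB|\le\sqrt{x+2}\,\|B\|_F$ and $\|(I-P)B\|_{op}\le\|B\|_F/\sqrt x$. Two applications of the Hanson--Wright inequality give $|P\bm\epsilon|^2\le Cx$ and bound the braces by $C\sqrt x\,\|B\|_F$.
\end{proof}

Let $G$ be the event that
\begin{equation}\label{G}
\max_b\|S^b-1\|_\infty\le C(\log N)^{-5/2},\qquad\sup_\lambda\Big|\sum_{i\in V}\epsilon_i\exp(\im i\lambda)\Big|^2\le C\,\#V\log N
\end{equation}
for all integer intervals $V\subset[-N^{2+1/(1-2s)},N]$. Then $P(G)\to1$. The first bound follows from the Hanson--Wright inequality. The second is the Salem--Zygmund bound: apply the sub-Gaussian tail bound on a grid of $C\#V$ frequencies, and then Bernstein's inequality for trigonometric polynomials. On $G$ we have $\|e\|_\infty\preceq1$, and convolution with $(\epsilon_i)_{i\in V}$ has norm $\preceq\sqrt{\#V}$ on $\ell_2(\mathbb Z)$.

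For each $Z$ we shall discard $\preceq1$ further events, each of probability at most $(Nd)^{-5}$; for instance, we use \eqref{hw2} with $x=10D\log N$. The union of these events over $\mathcal Z$ has probability $o(1)$. \emph{Pathwise inequalities below are asserted on $G$ outside this union.} Expectations and probabilities are never conditioned on $G$.

\subsection{The Trimmed Periodogram}

A \emph{band function} is a function $\phi$ with $\Pi\phi=\phi$. For a filter $(c_l)$ put
\[
\tilde h_t=\sum_{l<2m}\Big(1-\frac l{2m}\Big)c_l\exp(-\im l\lambda_t),\qquad h=\Pi\tilde h,\qquad f=|h|^2 .
\]

\begin{lemma}\label{filter}
For all $k$ and all $\Omega\subset\{1,\dots,m\}$,
\[
\|h-\Pi_kh\|_2\le\|\tilde h-\Pi_k\tilde h\|_2\le C2^{-sk},\qquad\|h1_\Omega\|_2\le C|\Omega|^s,\qquad\Big|\int f-\sum_lc_l^2\Big|\preceq m^{-2s}.
\]
Moreover $\|f\|_2\le C$, and there are numbers $o_J\ge0$ with
\begin{equation}\label{osc}
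\|f1_J\|_2\le2f(J)|J|^{-1/2}+o_J,\qquad\sum_{J\in\J_k}o_J\le C .
\end{equation}
\end{lemma}

\begin{proof}
By Parseval's identity and \eqref{tail}, shifting the frequency by $u$ changes $\tilde h$ by at most $C|u|^s$ in $\|\cdot\|_2$. The variance within a band is half the mean squared difference of two of its values. This gives the first bound.

Consequently $h_j=(\Pi_j-\Pi_{j-1})h$ satisfies $\|h_j\|_2\le C2^{-sj}$ and $\|h_j\|_\infty\le C2^{j(1/2-s)}$. Thus $\|h1_\Omega\|_2\le C\sum_{j\ge1}\min\{2^{-sj},|\Omega|^{1/2}2^{j(1/2-s)}\}\le C|\Omega|^s$. The third bound follows from $\int f=\|\tilde h\|_2^2-\|\tilde h-h\|_2^2$, Parseval's identity and \eqref{tail}.

For \eqref{osc} take $o_J=2\|(h-\Pi_kh)1_J\|_4^2$. For $j>k$ we have $\|h_j1_J\|_4\le2^{j/4}\|h_j1_J\|_2$. Minkowski's inequality gives $(\sum_Jo_J)^{1/2}\le C\sum_j2^{j(1/4-s)}\le C$. The case $k=1$ shows $\|f\|_2\le C$.
\end{proof}

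Let $\Omega_0$ be the union of the $\lceil D/q\rceil$ finest bands on which $|h|$ is largest, or of all bands if there are fewer. Put $h'=h1_{\Omega_0^c}$. Either $h'=0$, or $D<m$ and $\|h'\|_\infty\le C|\Omega_0|^{s-1/2}\le C(m/D)^{1/2-s}$. By \eqref{rform},
\begin{equation}\label{hprime}
\|h'\|_\infty\,m^{-s}\sqrt{D/m}\le Cr,\qquad\|h-h'\|_2\,m^{-s}\preceq r .
\end{equation}

\begin{lemma}\label{period}
For each block there is an affine $\xi$ with $\int[\xi]\preceq m^{-2s}$ such that
\[
X=fS+\Lambda+P,\qquad\Lambda=2\Pi\re(\bar e\,\bar h'\xi)=\Pi\langle2\bar h'\xi\rangle,\qquad\|P\|_1\preceq r .
\]
Moreover $\big\|\sqrt{X/S}-|h|\big\|_2^2\preceq r$.
\end{lemma}

\begin{proof}
Number the times of the block $1,\dots,2m$. Split its transform as $x=x^{\rm near}+z$, according to lags $l<2m$ and $l\ge2m$. The vector $z$ is predictable.

\emph{Short lags.} Let $\hat h_t=\sum_{l<2m}c_l\exp(-\im l\lambda_t)$. Since $\exp(2m\im\lambda_t)=-1$, the difference $x^{\rm near}-\hat he$ is the transform of
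\[
i\mapsto\sum_{l=i}^{2m-1}c_l(\epsilon_{i-l}+\epsilon_{2m+i-l}).
\]
The expected sum of squares of this sequence is at most $Cm^{1-2s}$. The lags in $[L,2L)$ involve two stretches of at most $2L$ innovations, so on $G$ they contribute $\preceq L^{1/2-s}$ to its Euclidean norm. Summing over dyadic $L$, and using $\|\hat h-h\|_2\preceq m^{-s}$, we get
\begin{equation}\label{near}
\|x^{\rm near}-he\|_2^2+E\|x^{\rm near}-he\|_2^2\preceq m^{-2s}.
\end{equation}

\emph{Long lags.} Let $z_j^*$ be the $j$th largest of the $|z_t|$. We claim that
\begin{equation}\label{far}
(z_j^*)^2\preceq L_j^{1-2s}/j,\qquad\text{where }L_j=2m(1+D/j).
\end{equation}
It suffices to consider powers of two $j$. On $G$, a dyadic decomposition shows that the lags in $[2m,L_j)$ contribute a vector with sum of squares $\preceq L_j^{1-2s}$. Fewer than $j/3$ of its entries exceed a bound of the order claimed.

Let $\tilde z$ be the contribution of the lags $l\ge L_j$. Let $F$ be the spectral measure of the corresponding series; its mass is at most $CL_j^{-2s}$. The kernels $K_t(\lambda)=(2m)^{-1/2}\sum_{i=1}^{2m}\exp\{\im i(\lambda-\lambda_t)\}$ satisfy $\sum_t|K_t(\lambda)|\le C\sqrt m\log m$. By the Cauchy--Schwarz inequality, for $u\in\mathbb C^m$,
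\[
E\Big|\sum_tu_t\tilde z_t\Big|^2=\int_{-\pi}^{\pi}\Big|\sum_tu_tK_t\Big|^2dF\le\sum_t|u_t|^2V_t,\qquad V_t=C\sqrt m\log m\int_{-\pi}^{\pi}|K_t|\,dF .
\]
Put $V^*=3\sum_tV_t/j\preceq mL_j^{-2s}/j$. Fewer than $j/3$ indices have $V_t>V^*$. Take any $j'=\lceil j/3\rceil$ of the other indices, and any $u_t\in\{\pm1,\pm\im\}$ on them. Then $\re\sum u_t\tilde z_t$ is sub-Gaussian with variance factor $Cj'V^*$. A union bound over these at most $(4m)^{j'}$ choices shows that every such set satisfies
\[
\sum|\tilde z_t|\le C\{j'V^*(j'+D)\log N\}^{1/2}.
\]
So fewer than $j/3$ of the other indices have $|\tilde z_t|^2>CV^*(1+D/j)\log N$. This proves \eqref{far}. It follows that the entries of $z$ with ranks in $[j,2j)$ form a vector with
\begin{equation}\label{ranks}
\|\cdot\|_2\preceq m^{-s}(1+D/j)^{1/2-s}.
\end{equation}

\emph{Definition of $\xi$.} Split $z=z^{(1)}+z^{(2)}+z^{(3)}$ into the entries with ranks at most $p$, in $(p,\lceil D\rceil]$, and above $\lceil D\rceil$. Put
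\[
\xi=x^{\rm near}-he+z^{(3)},\qquad x^\circ=he+\xi .
\]
Then $\xi$ is affine, and $\int[\xi]\preceq m^{-2s}$ by \eqref{near} and \eqref{ranks}. Since $E(\bar e\,x^{\rm near}\mid\F)=\tilde h$, we have $\Pi E(\bar e\xi\mid\F)=0$. So the two expressions for $\Lambda$ agree.

\emph{Trimming.} By Lemma \ref{filter}, $\|x^\circ1_\Omega\|_2\preceq|\Omega|^s$ for all $\Omega$. Summing over dyadic ranges of ranks and using \eqref{rform},
\[
\|z^{(2)}\|_2^2\preceq m^{-2s}(D/p)^{1-2s}\preceq r,\qquad\|x^\circ z^{(2)}\|_1\preceq\max_{1\le j\le\min(D,m)}(j/m)^sm^{-s}(D/j)^{1/2-s}\preceq r .
\]
The vector $y=x^\circ+z^{(2)}$ agrees with $x$ outside a set $\Omega_1$ of $p$ points. Let $\Omega_2$ be the set of the $p$ trimmed points. The sets $\Omega_1\setminus\Omega_2$ and $\Omega_2\setminus\Omega_1$ have equal size, so
\[
\int_{\Omega_1\setminus\Omega_2}|x|^2\le\int_{\Omega_2\setminus\Omega_1}|x|^2=\int_{\Omega_2\setminus\Omega_1}|y|^2 .
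\]
Hence $\|I-|y|^2\|_1\le2\|y1_{\Omega_1\cup\Omega_2}\|_2^2\preceq(p/m)^{2s}+r\preceq r$. Altogether $\|X-\Pi|x^\circ|^2\|_1\preceq r$.

Expanding $|he+\xi|^2$ and using \eqref{hprime} gives $\|P\|_1\preceq r$. The last assertion follows from $|(\Pi|x^\circ|^2)^{1/2}-|h|\sqrt S|\le(\Pi|\xi|^2)^{1/2}$ and $(\sqrt u-\sqrt v)^2\le|u-v|$.
\end{proof}

Call $\Lambda=\Pi\langle\zeta\rangle$ a \emph{remainder} of the block if $\zeta$ is affine and $\Pi[\zeta]\le|h'|^2\Xi$ for some $\Xi\ge0$ with $\int\Xi\preceq m^{-2s}$. The function $\Lambda$ of Lemma \ref{period} is an example.

\begin{lemma}\label{rem}
Fix a remainder $\Lambda$, a level $k$ and a predictable real band function $\phi$ with $|\phi|\le C$. Sums run over $J\in\J_k$.
\begin{itemize}
\item[(a)] $|\int\phi\Lambda|\preceq r$.
\item[(b)] There are $\bar y_J\ge0$, determined by the innovations up to the end of the block, such that $\sum(|\Lambda(J)|-\bar y_J)_+\preceq r$ and $\sum\bar y_J^2\preceq r^2/D$.
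\item[(c)] $\sum\big(|\Lambda(J)|-2f(J)(m|J|)^{-1/2}\big)_+\le C\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $y_J^2=\int_J[\zeta]$ and $y^2=\sum y_J^2$. By \eqref{hprime}, $y\sqrt{D/m}\preceq r$. Part (a) is \eqref{hw2} for $\phi\zeta$.

Next apply \eqref{hw2} to $\zeta\sum_{J\in\mathcal B}\pm1_J$ for all $\mathcal B\subset\J_k$ and all signs, with $x=10(D+\#\mathcal B)\log N$. By a union bound, simultaneously for all $\mathcal B$,
\[
\sum_{J\in\mathcal B}|\Lambda(J)|\le C_1\sqrt{\frac{\log N}m}\Big\{y\sqrt D+\Big(\#\mathcal B\sum_{J\in\mathcal B}y_J^2\Big)^{1/2}\Big\}.
\]
Let $\bar y_J=2C_1y_J\sqrt{\log N/m}$. Sort the bands with $|\Lambda(J)|>\bar y_J$ into one class with $y_J\le y/m$ and $O(\log N)$ classes in which $y_J$ varies by a factor of at most two. The second term in braces is at most $y$ for the first class, and at most $2\sum_{\mathcal B}y_J$ for the others. So each class contributes $\preceq r$ to the first sum in (b). The second bound in (b) is immediate.

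Finally,
\[
\bar y_J\le C\big\{m^{-1}\max_Jf\cdot\Xi(J)\log N\big\}^{1/2}\le m^{-1}\max_Jf+C\,\Xi(J)\log N,
\]
where the maximum is over $t\in J$. As $\max_Jf\le\sqrt m\,\|f1_J\|_2$, part (c) follows from (b) and \eqref{osc}.
\end{proof}

\subsection{Flattening and Comparison}

Superscripts now denote blocks, so that $f^0=f^1=f^2$ and $f^3=f^4$. Put $a_0=0$.

\begin{lemma}\label{flat}
For $1\le k\le k_*$,
\begin{equation}\label{simple}
\|a_k-a_{k-1}\|_1\le Ck^2(2^{-2sk}+\bar r).
\end{equation}
Moreover $w/S^0=\sum_k\nabla_k$, where $\nabla_k$ is constant on the bands of $\J_k$ and
\begin{equation}\label{nabla}
|\nabla_k|\le Ck^{-2},\qquad\int a_k\nabla_k^2\le C(2^{-2sk}+\bar r).
\end{equation}
\end{lemma}

\begin{proof}
Let $g_k^*=\Pi_k(X^0/S^0)$, $g_0^*=0$ and $Q_k=(\sqrt{g_k^*}-\sqrt{g_{k-1}^*})^2$. For $k\ge2$, both $\sqrt{g_k^*}$ and $\sqrt{g^*_{k-1}}$ lie within $\|\sqrt{X^0/S^0}-|\Pi_{k-1}h^0|\|_2$ of $|\Pi_{k-1}h^0|$, by the triangle inequality on each band. Lemmas \ref{filter} and \ref{period} therefore give
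\[
\int Q_k\le C2^{-2sk}+\bar r,
\]
and they give the same bound for $k=1$.

Let $\omega_k=g_k^*/g_k$ where $g_k>0$, and $\omega_k=\Pi_k(1/S^0)$ elsewhere. By \eqref{G}, $\max_k\|\omega_k-1\|_\infty=o(k_*^{-2})$. Put $\nabla_1=\omega_1$ and $\nabla_k=w_k\omega_k-w_{k-1}\omega_{k-1}$. These functions sum to $w/S^0$, and $|\nabla_k|\le Ck^{-2}$. It remains to show, pointwise, that
\[
|a_k-a_{k-1}|\le Ck^2Q_k,\qquad a_k\nabla_k^2\le CQ_k .
\]
This is clear for $k=1$ and where $g_{k-1}=0$. On a ripple, $a_k=a_{k-1}$ and $\nabla_k=(g_k^*-g_{k-1}^*)/a_k$, while $g_k^*+g^*_{k-1}\le Ca_k$. Both bounds follow.

On any other band, $w_k=w_{k-1}$ and $|g_k-g_{k-1}|>k^{-2}g_{k-1}$. Since $g_k\le2g_{k-1}$, the bound on $\omega_k-1$ gives $|g_k^*-g^*_{k-1}|\ge|g_k-g_{k-1}|/2$. Hence
\[
Q_k\ge c(g_k-g_{k-1})^2/g_{k-1}\ge ck^{-2}|g_k-g_{k-1}|\ge ck^{-4}g_{k-1},
\]
which again gives both bounds.
\end{proof}

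The gain from flattening is the exponent $2s>1/2$ in \eqref{simple}. The increments of $f$ itself may be of order $2^{-sk}$.

For $J\in\J_k$ and $b=1,\dots,4$, define the signal, the noise and a threshold by
\[
\mu_J=\int_J\frac{f^4-f^0}w,\qquad n^b_J=U^b_J-\int_J\frac{f^b}w,\qquad t_J=\frac{\sigma_J+|\mu_J|}{200}.
\]
We have $f^0(J)\le Ca_k(J)+2\int_J(\sqrt{X^0/S^0}-|h^0|)^2$ and $f^4(J)\le2|\mu_J|+4f^0(J)$. Also $\theta_k\le k_*^2/\sqrt q\le1$. So, for some $c_0>0$,
\begin{equation}\label{thresh}
\sum_{J\in\J_k}\big(c_0\theta_kf^b(J)-t_J\big)_+\preceq r .
\end{equation}
Consequently any given remainder $\Lambda$ of block $b$ satisfies
\begin{equation}\label{excess}
\sum_{J\in\J_k}(|\Lambda(J)|-t_J)_+\le C\rho .
\end{equation}
Indeed, if $c_0k^2\ge2$, this follows from Lemma \ref{rem}(c) and \eqref{thresh}. For the boundedly many other $k$, use Lemma \ref{rem}(c) and $\sum_Jf^b(J)(m|J|)^{-1/2}\le C/\sqrt m$.

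Let $\psi$ be the projection of $\mathbb R$ onto $[-1,1]$. Put $\varsigma_1=\varsigma_2=-1$, $\varsigma_3=\varsigma_4=1$ and $\mathcal P=\{(1,2),(1,4),(2,3),(3,4)\}$. Define
\[
\mathcal H_k=\sum_{J\in\J_k}H_{\sigma_J}(\mu_J),\qquad\mathcal E_k=\sum_{b=1}^4\sum_{J\in\J_k}(|n^b_J|-2t_J)_+,
\]
\[
\mathcal L_k=2\sum_{J\in\J_k:\ 4|\mu_J|<\sigma_J}\Big\{\frac{\mu_J}{\sigma_J}\sum_{b=1}^4\varsigma_bn^b_J+\sum_{(b',b)\in\mathcal P}\varsigma_{b'}\varsigma_b\,\psi(n_J^{b'}/\sigma_J)\,n^b_J\Big\}.
\]
In $\mathcal L_k$, each displayed factor $n_J^b$ has a bounded coefficient which is predictable for block $b$.

\begin{lemma}\label{huber}
We have $W_k\ge\mathcal H_k+\mathcal L_k-C\mathcal E_k$. If all $\mu_J$ vanish, then $|W_k-\mathcal L_k|\le C\mathcal E_k$.
\end{lemma}

\begin{proof}
Consider one band and drop its index. Let $\bar n^b$ be $n^b$ truncated at $\pm2t$. Since $H_\sigma$ is $1$-Lipschitz, replacing all $n^b$ by $\bar n^b$ changes the summand of $W_k$ by at most $2\sum_b|n^b-\bar n^b|$. The new summand is
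\[
H_\sigma(x+y)-H_\sigma(x-y),\qquad x=\mu+\bar n^3-\bar n^1,\quad y=\mu+\bar n^4-\bar n^2 .
\]
If $4|\mu|<\sigma$, both arguments lie in the quadratic range and the summand equals $2xy/\sigma$. Expand this product, and use $2\mu^2/\sigma\ge H_\sigma(\mu)$ and
\[
|\psi(n^{b'}/\sigma)n^b-\bar n^{b'}\bar n^b/\sigma|\le|n^b-\bar n^b|+|n^{b'}-\bar n^{b'}| .
\]
If $4|\mu|\ge\sigma$, then $8t\le|\mu|/5$. By convexity the summand is at least $H_\sigma(9\mu/5)-H_\sigma(\mu/5)\ge H_\sigma(\mu)$. If in addition $\mu=0$, then $t=0$ and the summand vanishes.
\end{proof}

Fix a smooth $\chi:\mathbb R\to[0,4]$ of compact support with $\chi(u)=1/u$ on $[1/2,2]$. On $G$ we have $\chi(S^0)=1/S^0$.

\begin{lemma}\label{lind}
There is a number $\bar\chi\ge1/2$, depending only on $q$, such that every nonrandom real band function $\phi$ satisfies
\[
E\Big|\int\phi\,\chi(S^0)-\bar\chi\int\phi\Big|\le C\|\phi\|_2/\sqrt m .
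\]
\end{lemma}

\begin{proof}
Assume $\|\phi\|_2=1$. Let $\bar\chi$ be the mean of $\chi(S^0)$ for Gaussian innovations. It is the same on all bands and tends to one.

On a finest band, $S^0=|B_J\bm\epsilon|^2$. The matrix $B_J$ has columns of length $(2m)^{-1/2}$ and operator norm $(2q)^{-1/2}$, and different $B_J$ have orthogonal row spaces. The first three derivatives of $\bm u\mapsto\chi(|\bm u|^2)$ in unit directions are bounded, uniformly in the dimension. Hence $|\partial_i^j\chi(S^0)|\le Cm^{-j/2}$ for $j\le3$. Replacing the innovations one by one with Gaussian variables gives $|E\chi(S^0)-\bar\chi|\le Cm^{-1/2}$.

The function $\Phi(\bm\epsilon)=\int\phi\chi(S^0)$ satisfies $|\partial_i^2\Phi|\le C/m$. By the orthogonality of the row spaces, $\sum_i(\partial_i\Phi)^2\le C/m$. Expand $\Phi$ in $\epsilon_i$ around zero. Replacing $\epsilon_i$ by an independent copy then changes $\Phi$ by at most $CE(\partial_i\Phi)^2+Cm^{-2}$ in mean square. The Efron--Stein inequality gives $\Var\Phi\le C/m$.
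\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{test}(i)]
We first introduce random variables which do not depend on $Z$. Let $\eta^b=(S^b-1)\chi(S^0)$ for $b=1,\dots,4$. For a band function $\phi$ with $|\phi|\le1$ which is predictable for block $b$, put
\[
R^b(\phi)=\max_k\max_{J\in\J_k}\frac{\sqrt m}{k\sqrt{|J|}}\Big|\int_J\phi\,\eta^b\Big| .
\]
Apply \eqref{hw1} with $kx$ in place of $x$ and sum over all bands. This gives $ER^b(\phi)\le C$. Let $u^{b,k}$ be the function with value $u^b_J=\eta^b(J)/(\theta_k|J|)$ on $J\in\J_k$, and let
\[
R=1+\sum_bR^b(1)+\sum_kk^{-2}\sum_{(b',b)\in\mathcal P}R^b\big(\psi(u^{b',k})\big).
\]
Then $ER\le C$ and $|u_J^b|\le R/k$. By Markov's inequality, it suffices to show $|W(Z)|\le C(R)\rho$ for every unchanged $Z$, with an increasing function $C(\cdot)$.

By \eqref{simple} and $2s-1/2=\vartheta>0$,
\begin{equation}\label{key}
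\sum_k\sum_{J\in\J_k}\Big|\int_J(a_k-a_{k-1})\phi\,\eta^b\Big|\le\frac{R^b(\phi)}{\sqrt m}\sum_kk2^{k/2}\|a_k-a_{k-1}\|_1\le CR^b(\phi)\rho .
\end{equation}
This is the step at which the number of series plays no role.

All blocks have the same $f$, and $fS^0=X^0-\Lambda^0-P^0$ by Lemma \ref{period}. Therefore
\[
\frac{X^b-f}w=a_{k_*}\eta^b+\tilde\Lambda^b+\frac{P^b-P^0\eta^b}w,\qquad\tilde\Lambda^b=\frac{\Lambda^b-\Lambda^0\eta^b}w .
\]
Here $\tilde\Lambda^b=\Pi\langle\zeta\rangle$ with $\zeta=\{2\bar h'\xi^b-\Lambda^0\chi(S^0)e^b\}/w$. It is a remainder of block $b$, because $|\Lambda^0|^2\le4|h'|^2S^0\,\Pi|\xi^0|^2$. Use \eqref{key} with $\phi=1$ to replace $a_{k_*}$ by $a_k$. For $J\in\J_k$ we obtain
\begin{equation}\label{nulldec}
n_J^b=\sigma_Ju^b_J+\tilde\Lambda^b(J)+\pi^b_J,\qquad\sum_{J\in\J_k}|\pi^b_J|\le CR\rho .
\end{equation}
If $k\ge200R$, then $\sigma_J|u_J^b|\le t_J$. Otherwise $\sum_J\sigma_J|u_J^b|\le R\theta_k\int a_k\le C(R)\rho$. Together with \eqref{excess}, this shows $\mathcal E_k\le C(R)\rho$.

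To bound $\mathcal L_k$, fix $(b',b)\in\mathcal P$. Let $\phi_J=\psi(n^{b'}_J/\sigma_J)$, with $\phi_J=0$ if $\sigma_J=0$, and let $\Delta_J=\sigma_J\{\phi_J-\psi(u_J^{b'})\}$. By \eqref{nulldec},
\[
\sum_J\phi_Jn^b_J=\sum_J\phi_J\{\tilde\Lambda^b(J)+\pi_J^b\}+\int a_k\,\psi(u^{b',k})\,\eta^b+\sum_J\Delta_Ju_J^b .
\]
In absolute value, the first term is at most $CR\rho$ by Lemma \ref{rem}(a). The second is at most $CR^b(\psi(u^{b',k}))\rho$ by \eqref{key}.

For the third, note that $|\Delta_J|\le|\tilde\Lambda^{b'}(J)|+|\pi_J^{b'}|$. Let $\bar y_J$ be given by Lemma \ref{rem}(b) for $\tilde\Lambda^{b'}$, and let $\bar\Delta_J$ be $\Delta_J$ truncated at $\pm\bar y_J$. Then $\sum_J|\Delta_J-\bar\Delta_J|\,|u^b_J|\le CR^2\rho$. Furthermore,
\[
\sum_J\bar\Delta_Ju_J^b=\int\langle\varphi e^b\rangle,\qquad\text{where }\varphi=\bar\Delta_J\chi(S^0)/(\theta_k|J|)\text{ on }J .
\]
The function $\varphi$ is predictable, since $b'<b$, and $\|\varphi\|_2^2\le Cm\sum_J\bar y_J^2\preceq mr^2/D$. By \eqref{hw2}, this last sum is $\preceq r$ in absolute value.

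Lemma \ref{huber} and summation with the weights $k^{-2}$ give $|W(Z)|\le C(R)\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}(ii)]
Now $Z$ is fixed. By Lemma \ref{period},
\[
n_J^b=\Gamma_J^b+(\Lambda^b/w)(J)+(P^b/w)(J),\qquad\Gamma^b_J=\int_Jf^b(S^b-1)/w .
\]
The function $\Lambda^b/w$ is a remainder. By \eqref{hw1}, $\Gamma_J^b$ has exponential tails on the scale $\|f^b1_J\|_2/\sqrt m$. Distinguishing which of the two terms in \eqref{osc} is larger, we find
\[
\sum_{J\in\J_k}E\big(|\Gamma^b_J|-c_0\theta_kf^b(J)\big)_+\le\frac C{\sqrt m}\sum_{J\in\J_k}\big\{o_J+2^{k/2}\exp(-ck^2)f^b(J)\big\}\le\frac C{\sqrt m}.
\]
For bounded predictable $\phi_J$, \eqref{hw1} and $\|f^b\|_2\le C$ also give $E|\sum_J\phi_J\Gamma_J^b|\le C/\sqrt m$. The remaining contributions to $\mathcal E_k$ and $\mathcal L_k$ are at most $C\rho$, by \eqref{thresh}, \eqref{excess} and Lemma \ref{rem}(a). Markov's inequality and Lemma \ref{huber} now show that, with probability at least $1-\alpha/2$,
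\begin{equation}\label{power}
W(Z)\ge\sum_kk^{-2}\mathcal H_k-C_\alpha\rho .
\end{equation}

For $|u|\le1$ we have $|u\mu|\le H_\sigma(\mu)+\sigma u^2/2$. Apply this on each band with $u=k^2\nabla_k/C$. By Lemma \ref{flat},
\begin{align*}
\Big|\int\frac{f^4-f^0}{S^0}\Big|=\Big|\sum_k\int\nabla_k\frac{f^4-f^0}w\Big|
&\le C\sum_kk^{-2}\mathcal H_k+C\sum_kk^2\theta_k\int a_k\nabla_k^2\\
&\le C\sum_kk^{-2}\mathcal H_k+\frac C{\sqrt m}\sum_kk^42^{-\vartheta k}+\bar r .
\end{align*}
By Lemmas \ref{lind} and \ref{filter}, the left side is at least $\frac12|\bm v'(\Sig_1-\Sig_0)\bm v|-C_\alpha\rho$ with probability at least $1-\alpha/2$. Together with \eqref{power}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Upper bound.} As $\delta^*$ is bounded, we may assume $r\le1$. Reject if $\hat W>C_\alpha\rho$. By Theorem \ref{test}(i), this test has level $\alpha$. The covariance of $Y^{(\nu)}$ and $Y^{(\nu')}$ is the difference of the variances of $(Y^{(\nu)}\pm Y^{(\nu')})/2$. Under $H_1(\delta)$, one such variance therefore changes by at least $\delta/2$. By Theorem \ref{test}(ii), the power is at least $1-\alpha$ when $\delta>4C_\alpha\rho/c_*$.

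\medskip
\emph{Lower bound.} The notation from here on is independent of Sections 5.1--5.3. Let the innovations be standard normal and $\tau=\lfloor N/2\rfloor$.

Let the only nonzero coordinate be $\epsilon_i/2$, multiplied by $\sqrt{1+4\delta}$ after $\tau$ under the alternative. The Kullback--Leibler divergence is at most $CN\delta^2$. Pinsker's inequality shows that $\delta^*$ is at least of order $N^{-1/2}$.

Put $\lambda=\log N$. It remains to show $\delta^*\ge\min\{1/32,\,r\lambda^{-6}\}$ when $r\ge N^{-1/2}$; in that case $d\to\infty$. Appending zero coordinates shows that $\delta^*$ is nondecreasing in $d$. So we may assume $D\le N^{2/(1-2s)}$, since $r=\sqrt N$ at that value. We shall hide one changed sensor among unchanged sensors whose long-lag coefficients are random.

\emph{The priors.} Put
\[
L=\lceil\lambda^3\max(N,D)\rceil,\qquad\ell=\max(1,N/D),\qquad\phi=1-1/\ell,
\]
\[
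a=\ell^{-\beta}/4,\qquad\omega=L^{-\beta}/6,\qquad\sigma=\omega\lambda^{-2},\qquad\varepsilon=\min\big\{a,\ \lambda^{-6}L^{1-\beta}(\ell N)^{-1/2}\big\}.
\]
Let $b_0,\dots,b_{N-1}$ be the first $N$ Taylor coefficients of $(1-\phi z)^{-1/2}$. With $0^0=1$,
\[
\sum b_l^2\le2\lambda,\qquad\sum|b_l|\le\sqrt\ell,\qquad(b*b)_l=\phi^l\quad(l<N).
\]
For $\zeta=(\zeta_l)_{L<l\le2L}$ consider the filter $c_l=a\phi^l+(b*\zeta)_l$, and let $\mathcal K=\{\zeta:\|b*\zeta\|_\infty\le\omega\}$. We have $\ell^{-\beta}\phi^l\le(l+1)^{-\beta}$, and $b*\zeta$ vanishes for $l\ge3L$. So \eqref{decay} holds for $\zeta\in\mathcal K$, also when $a$ is replaced by $a+\varepsilon$.

Let $\mathsf G=\mathcal N(0,\sigma^2I_L)$. The entries of $b*\zeta$ have variance at most $2\lambda\sigma^2$ under $\mathsf G$, and $\log L\le C\lambda$. Hence $\mathsf G(\mathcal K/2)\to1$.

Under the null prior, the $d$ coordinates receive independent $\zeta\sim\mathsf G(\cdot\mid\mathcal K)$. Under the alternative prior, one uniformly chosen coordinate instead receives $\zeta\sim\mathsf G(\cdot\mid\mathcal K/2)$, and its $a$ changes to $a+\varepsilon$ after $\tau$. The variance of this coordinate increases by at least
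\[
\frac{2\varepsilon a}{1-\phi^2}-2\varepsilon\omega\ell\ge\varepsilon\ell(a-2\omega)\ge\varepsilon\ell a/2 .
\]
If $\varepsilon<a$, this equals $\lambda^{-6}L^{1/2-s}\ell^{-s}/(8\sqrt N)\ge r\lambda^{-6}$. The case $\varepsilon=a$ can occur only for $D>N$, and then $\varepsilon\ell a/2=1/32$. It remains to show that the two mixtures are asymptotically indistinguishable.

\emph{The change is a shift of $\zeta$.} Let $\mathbf E=(\epsilon_{i-l})$, with rows $-N<i\le N$ and columns $L<l\le2L$. This matrix involves only innovations with negative index. With probability tending to one,
\begin{equation}\label{design}
\|\mathbf T\|_{op}^2\le CN\lambda\ \text{ for all blocks $\mathbf T$ of $N$ consecutive columns},\qquad\|(\mathbf E\mathbf E')^{-1}\|_{op}\le C/L .
\end{equation}
The first assertion follows from the Salem--Zygmund bound, as in \eqref{G}.

For the second we use the matrix Chernoff bound (Tropp, 2012). It concerns independent positive semidefinite $n\times n$ matrices of norm at most $R$, whose expected sum has smallest eigenvalue at least $\mu$. It states that their sum has smallest eigenvalue at least $\mu/2$, except with probability $n\exp\{-\mu/(8R)\}$. Taking every third block of $N$ columns gives at least $L/(4N)$ independent blocks $\mathbf T$ with $E\,\mathbf T\mathbf T'=NI$. By the Cauchy--Schwarz inequality and Gaussian fourth moments, the mean of $\mathbf T\mathbf T'1\{\|\mathbf T\|_{op}^2\le CN\lambda\}$ has smallest eigenvalue at least $N/2$. So the bound applies with $\mu=L/8$ and $R=CN\lambda$, and the failure probability is at most $2N\exp(-c\lambda^2)$.

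Let $u_i=\sum_{l\ge0}\phi^l\epsilon_{i-l}$ and $g_i=\epsilon_i1\{\tau<i\le N\}+\phi u_\tau1\{i=\tau+1\}$. The change adds
\[
\varepsilon u_i1\{i>\tau\}=\varepsilon(b*b*g)_i,\qquad1\le i\le N,
\]
to the path of the chosen coordinate, while $\zeta$ contributes $b*(\mathbf E\zeta)$. Let $y$ be the restriction of $\varepsilon\,b*g$ to $(-N,N]$, and put
\[
\theta=\mathbf E'(\mathbf E\mathbf E')^{-1}y .
\]
Then $\mathbf E\theta=y$. So the changed sensor with parameter $\zeta$ emits exactly the same path as the unchanged sensor with parameter $\zeta+\theta$. The vector $\theta$ depends only on the innovations.

\emph{The shift is small.} The $g_i$ are uncorrelated and $\Var u_\tau\le\ell\le N$. Hence $E|y|^2\le4\varepsilon^2N\lambda$. By \eqref{design} and Markov's inequality, with probability tending to one,
\begin{equation}\label{cost}
|\theta|^2/\sigma^2\le\varepsilon^2N\lambda^2/(L\sigma^2)\le C\lambda^{-6}L/\ell\le C\lambda^{-3}D .
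\end{equation}
Also by \eqref{design}, $(b*\theta)_l=\bm q_l'y$, where $\bm q_l$ depends only on $\mathbf E$ and $|\bm q_l|\le C\lambda\sqrt N/L$. Given $\mathbf E$, the first part of $g$ contributes to $\bm q_l'y$ a centered Gaussian variable with standard deviation at most $\varepsilon\sqrt\ell\,|\bm q_l|$. The second part contributes at most $\varepsilon|u_\tau|\sqrt{2\lambda}\,|\bm q_l|$. Thus, with probability tending to one,
\begin{equation}\label{cube}
\|b*\theta\|_\infty\le C\varepsilon\lambda^2\sqrt{\ell N}/L\le C\lambda^{-4}L^{-\beta}\le\omega/2 .
\end{equation}

\emph{Conclusion.} Condition on innovations satisfying \eqref{design}--\eqref{cube}. Let $\mathsf P=\mathsf G(\cdot\mid\mathcal K)$, and let $\mathsf Q$ be $\mathsf G(\cdot\mid\mathcal K/2)$ shifted by $\theta$. By \eqref{cube}, $\mathsf Q$ is supported in $\mathcal K$. By \eqref{cost},
\[
E_{\mathsf P}(d\mathsf Q/d\mathsf P)^2\le\mathsf G(\mathcal K/2)^{-2}\exp(|\theta|^2/\sigma^2)=o(d).
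\]
Under both priors, the data are the same function of $d$ parameter vectors. These have law $\mathsf P^{\otimes d}$ under the null prior. Under the alternative prior, one uniformly chosen factor is replaced by $\mathsf Q$. The chi-square divergence between these two laws is $d^{-1}\Var_{\mathsf P}(d\mathsf Q/d\mathsf P)=o(1)$. Hence the total variation distance between the two mixture laws of the data tends to zero. The maximal error probabilities of any test therefore sum to at least $1-o(1)>2\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cusum}]
Take standard normal innovations, $\tau=\lfloor N/2\rfloor$ and $L=\lfloor\log_2(d-2)\rfloor\asymp D$. The first coordinate is $\epsilon_i$. The second is zero under the null model and $\delta_N\epsilon_i1\{i>\tau\}$ under the alternative. The next $2^L$ coordinates are $\sum_{l=1}^L\pm(l+1)^{-\beta}\epsilon_{i-l}$, with all choices of signs, and the rest are zero. The entry $(1,2)$ of the covariance matrix changes by $\delta_N$.

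The statistic $M_N$ is the largest absolute entry of the matrices $N^{-1/2}(\hat\Sig_k-\frac kN\hat\Sig_N)$. With the same innovations in both models, these matrices differ only in the second row and column. By Doob's inequality, the expected maximum over that row and over $k$ is at most $C\delta_N(\sqrt N+L^{1-\beta})=o(L^{1-\beta})$.

On the other hand, the first row at $k=\tau$ contains the entry
\[
\sum_{l=1}^L(l+1)^{-\beta}|V_l|,\qquad V_l=N^{-1/2}\sum_{i\le N}\big(1\{i\le\tau\}-\tau/N\big)\epsilon_i\epsilon_{i-l}.
\]
Each $V_l$ is a centered Gaussian quadratic form, with variance tending to $1/4$ and a matrix of operator norm $O(N^{-1/2})$. So $V_l$ is asymptotically $\mathcal N(0,1/4)$, uniformly in $l$, and $\max_lP(|V_l|\le\varepsilon_N)\to0$ for every $\varepsilon_N\to0$. By Markov's inequality, the displayed entry is at least $c\,\varepsilon_NL^{1-\beta}$ with probability tending to one. If $\varepsilon_N\to0$ slowly enough, it exceeds the whole second row. The two values of $M_N$ then coincide with probability tending to one.
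\end{proof}

\begin{proof}[Proof of Corollary \ref{ksample}]
Apply Theorem \ref{test} to each sample with $\alpha/K$ in place of $\alpha$, as in the upper bound of Theorem \ref{main}, and use a union bound. For the lower bound, let all samples other than the $j$th have zero coefficients.
\end{proof}

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brockwell, P. J. and Davis, R. A. (1991). \emph{Time Series: Theory and Methods}, 2nd edition, New York: Springer.

Cai, T., Liu, W. and Xia, Y. (2013). Two-Sample Covariance Matrix Testing and Support Recovery in High-Dimensional and Sparse Settings, \emph{Journal of the American Statistical Association} 108: 265--277.

Coates, D. S. and Diggle, P. J. (1986). Tests for Comparing Two Estimated Spectral Densities, \emph{Journal of Time Series Analysis} 7: 7--20.

Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J. and Price, E. (2021). Optimal Testing of Discrete Distributions with High Probability, \emph{Proceedings of the 53rd ACM Symposium on Theory of Computing}.

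Fryzlewicz, P., Nason, G. P. and von Sachs, R. (2008). A Wavelet-Fisz Approach to Spectrum Estimation, \emph{Journal of Time Series Analysis} 29: 868--880.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}, New York: Springer.

Mause, N. and Steland, A. (2020). Detecting Changes in the Second Moment Structure of High-Dimensional Sensor-Type Data in a $K$-Sample Setting, arXiv:2001.05204.

Mies, F. and Steland, A. (2022). Projection Inference for High-Dimensional Covariance Matrices with Structured Shrinkage Targets, arXiv:2211.02368.

Moen, P. A. J. (2024). Minimax Rates in Variance and Covariance Changepoint Testing, arXiv:2405.07757.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright Inequality and Sub-Gaussian Concentration, \emph{Electronic Communications in Probability} 18, no.\ 82.

Steland, A. (2020). Testing and Estimating Change-Points in the Covariance Matrix of a High-Dimensional Time Series, \emph{Journal of Multivariate Analysis} 177: 104582.

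Steland, A. and von Sachs, R. (2017). Large-Sample Approximations for Variance-Covariance Matrices of High-Dimensional Time Series, \emph{Bernoulli} 23: 2299--2329.

Tropp, J. A. (2012). User-Friendly Tail Bounds for Sums of Random Matrices, \emph{Foundations of Computational Mathematics} 12: 389--434.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal Covariance Change Point Localization in High Dimensions, \emph{Bernoulli} 27: 554--575.

Zhai, P. S., Kolar, M. and Wu, W. B. (2026). Simultaneous Inference for Covariance and Precision Matrices of Long-Range Dependent Time Series, arXiv:2604.16219.
}

\end{document}
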